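# Quasi-Equilibrium Problems with Non-Self Constraint Maps. An Extension of Tian's Theorem and Solvability Conditions on the Map $P$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel and Cotrina characterized the existence of $P$-solutions of convex Minty quasi-equilibrium problems by means of Tian's fixed point theorem. We extend both results to closed maps with convex values, with an increasing sequence of compact convex sets in place of a single one. This leads to a condition on $P$ alone. In finite dimension, for a closed convex set $X$ and a closed convex-valued map $P$ into $X$, all the problems in the class of Aussel and Cotrina have a $P$-solution if, and only if, there is no bounded path along which the values of $P$ go to infinity. The corresponding criterion holds in quasi-complete locally convex spaces, provided that $X$ is also paracompact and $P$ maps compact sets onto $k_\omega$-spaces. In a Banach space, it is valid for all upper semicontinuous maps $P$ with closed convex values exactly when $X$ is locally compact. We also treat constraint maps without closed graph whose values lie in a metrizable compact convex set.

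**Keywords:** Quasi-equilibrium problems, non-self maps, $P$-solutions, fixed points of closed maps, finite intersection property.

**2020 Mathematics Subject Classification:** 47H10, 47J20, 49J53, 91A10.

## 1. Introduction

Let $X$ be a non-empty subset of a topological vector space $E$, let $f:E\times E\to\mathbb R$ be a bifunction, and let $K:X\rightrightarrows E$ and $P:E\rightrightarrows X$ be set-valued maps. A point $x\in X$ is a *$P$-solution of the Minty quasi-equilibrium problem* if, for some $z\in E$,

$$x\in P(z),\qquad z\in K(x),\qquad f(y,z)\le 0\ \text{ for all } y\in K(x). \tag{1}$$

With $f(z,y)\ge0$ as the last inequality, one obtains the *$P$-solutions of the quasi-equilibrium problem*. The two solution sets are written $\mathrm{PMQEP}(f,K)$ and $\mathrm{PQEP}(f,K)$.

These notions are due to Aussel and Cotrina [1]. When $P$ is the metric projection they give the projected solutions, introduced in [2] and studied, among other works, in [6, 8, 11]. For self-maps, existence under the finite intersection property was obtained in [9].

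The main result of [1] in the convex case, [1, Theorem 4.1], concerns an upper semicontinuous map $P$ with non-empty closed convex values in a locally convex space. Under assumptions (H1)–(H5) of Section 4, it says that (1) is solvable exactly when some non-empty compact convex set $C\subset X\times E$ satisfies

$$\big(P(z)\times R(x)\big)\cap C\ne\emptyset\quad\text{for all }(x,z)\in C. \tag{2}$$

Here $R(x)$ is the solution set of the Minty equilibrium problem on $K(x)$. Condition (2) involves the unknown map $R$, and it is necessary simply because $C$ may consist of one solution. It can also fail when the values of $P$ are not compact (Example 4.9). So the theorem does not tell us which maps $P$ guarantee a solution. Our results are the following.

1. We extend Tian's theorem [19], on which (2) rests, to a fixed point alternative for closed convex-valued maps (Theorem 3.2). The resulting characterization, Theorem 4.2, contains [1, Theorem 4.1]. It requires neither upper semicontinuity of $P$ nor one compact set that meets all the relevant values.

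2. We determine the closed convex-valued maps $P$ for which *every* problem satisfying (H1)–(H5) is solvable (Theorem 4.7). They are the maps admitting no relatively compact path along which their values eventually miss each compact set. This is proved when $X$ is closed, convex and paracompact, $E$ is locally convex and quasi-complete, and $P$ maps compact sets onto $k_\omega$-spaces. The last three assumptions are automatic in finite dimension, and in dual Banach spaces with the bounded weak\* topology.

3. If $X$ is paracompact and $K$ has closed values in a metrizable compact convex subset of a locally convex space, our sufficient condition survives when the closed graph of $K$ is weakened to the closedness of a fixed point set (Theorem 4.10).

4. For a closed convex subset $X$ of a Banach space, the criterion in item 2 is valid for all the maps $P$ allowed in [1, Theorem 4.1] if, and only if, $X$ is locally compact (Theorem 4.11). Thus the $k_\omega$ assumption cannot be deleted. Without it, our condition on $P$ alone is only shown to be sufficient (Proposition 4.6).

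Several ideas come from earlier work. Following a connected set of solutions of truncated problems is the continuation method of Leray–Schauder and Browder [4]. Eaves [13] used it for complementarity problems, and the exceptional families of [14] are related to it. Those works deal with continuous maps, while the Leray–Schauder alternatives for closed maps that we know, such as [16], impose compactness-type assumptions. Our maps may blow up near a point, so that a compact set can be too small to meet the values over any neighbourhood of that point. Gluing functionals by partitions of unity follows [5]. The selection scheme in Theorem 4.10 is that of Cubiotti [12], see also [7, 11].

Section 2 collects the tools and Section 3 proves the fixed point alternative. Section 4 contains the existence results. Section 5 applies them to quasi-variational inequalities and generalized Nash games.

## 2. Notations and preliminaries

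Topological spaces are Hausdorff and vector spaces are real. Set-valued maps may take empty values, and $\operatorname{dist}(0,\emptyset)=+\infty$. A map is *closed* if its graph is closed. LSC and USC stand for lower and upper semicontinuous. We use two standard facts:

- a USC map with closed values in a regular space is closed;
- a closed map sends compact sets onto closed sets.

A *path* in a set $Y$ is a continuous map $\gamma:[0,\infty)\to Y$. The bifunction $f$ has the *finite intersection property* on $Y$ if for each finite set $F\subset Y$ some $z\in Y$ satisfies $f(y,z)\le0$ for all $y\in F$.

A space $Y$ is a *$k_\omega$-space* if it is the union of an increasing sequence of compact sets $Y_n$ such that $A\subset Y$ is closed whenever all the sets $A\cap Y_n$ are closed. Each compact set $A\subset Y$ then lies in some $Y_n$. Otherwise, points $a_n\in A\setminus Y_n$ would form an infinite closed discrete subset of $A$.

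Recall also that in a quasi-complete locally convex space the closed convex hull of a compact set is compact.

**Theorem 2.1.** (Browder [4]) *Let $\Pi\subset\mathbb R^d$ be non-empty, compact and convex, and let $H:\Pi\times[a,b]\to\Pi$ be continuous. Then $\{(w,t):H(w,t)=w\}$ has a connected subset that meets both $\Pi\times\{a\}$ and $\Pi\times\{b\}$.*

**Theorem 2.2.** (Michael [15]) *Let $X$ be paracompact and let $Q$ be a metrizable compact convex subset of a locally convex space. Let $K:X\rightrightarrows Q$ be LSC with non-empty closed convex values, and let $u_0\in K(x_0)$. Then $K$ has a continuous selection $k$ with $k(x_0)=u_0$.*

This form follows from the Banach space version, since $Q$ is affinely homeomorphic to a compact subset of $\ell_2$, and $K$ stays LSC when $K(x_0)$ is replaced by $\{u_0\}$.

**Lemma 2.3.** *Let $(A_k)_{k\ge1}$ be a decreasing sequence of closed subsets of a paracompact space $X$, with empty intersection. There is a continuous function $\tau:X\to[1,\infty)$ such that $x\notin A_{\lfloor\tau(x)\rfloor}$ for all $x\in X$.*

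*Proof.* Take a locally finite partition of unity $(\varphi_k)$ with $\varphi_k=0$ on $A_k$, and put $\tau=\sum_k k\varphi_k$. If $x\in A_n$, then $\varphi_k(x)=0$ for $k\le n$, so $\tau(x)\ge n+1$. □

## 3. An extension of Tian's theorem

In this section $Z$ is a topological vector space whose dual $Z^*$ separates points. We fix an increasing sequence $(C_n)_{n\ge1}$ of non-empty compact convex subsets of $Z$, and set $D=\bigcup_nC_n$.

**Definition 3.1.** A map $W:D\rightrightarrows Z$ *escapes from* $(C_n)$ if there is a path $\gamma$ in $D$ such that

- (E1) $\gamma(0)\in C_1$, and $W(\gamma(t))\cap C_1=\emptyset$ for all $t$;
- (E2) for each $n$, $W(\gamma(t))\cap C_n=\emptyset$ for all large $t$;
- (E3) for all $n$ and $t$, if $W(\gamma(t))\cap C_n\neq\emptyset$ then $\gamma(t)\in C_n$.

**Theorem 3.2.** *Let $W:D\rightrightarrows Z$ have convex values, and suppose that $\mathrm{Graph}(W)\cap(C_n\times C_n)$ is closed for every $n$. Then $W$ has a fixed point or escapes from $(C_n)$.*

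*Proof.* Suppose that $W$ has no fixed point. Put

$$N_n=\{w\in C_{n+1}:\ W(w)\cap C_n=\emptyset\}.$$

This set is open in $C_{n+1}$, since its complement is a projection of the compact set $\mathrm{Graph}(W)\cap(C_{n+1}\times C_n)$.

*Step 1: separating functionals.* Fix $n\ge1$ and $w_0\in C_{n+1}$. The set $W(w_0)\cap C_{n+1}$ is compact, convex and does not contain $w_0$. Disjoint non-empty compact convex subsets of $Z$ are strictly separated by $Z^*$ [17, Theorem 3.21]. So some $\ell\in Z^*$ satisfies $\ell(v-w_0)>0$ for all $v\in W(w_0)\cap C_{n+1}$, where we take $\ell=0$ if this set is empty. The set

$$\{w\in C_{n+1}:\ \ell(v-w)\le0\text{ for some }v\in W(w)\cap C_{n+1}\}$$

is compact and does not contain $w_0$. Cover $C_{n+1}$ by finitely many complements of such sets, with functionals $\ell_i$. Take a subordinate partition of unity $(\varphi_i)$, and let $p_n(w)=\sum_i\varphi_i(w)\ell_i$. Then $(w,v)\mapsto\langle p_n(w),v-w\rangle$ is continuous, and

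$$\langle p_n(w),v-w\rangle>0\qquad\text{for } w\in C_{n+1},\ v\in W(w)\cap C_{n+1}. \tag{3}$$

*Step 2: compatible finite-dimensional maps.* We construct a continuous map $h_n:C_{n+1}\to C_n$, with range in a polytope, such that

$$\langle p_n(w),h_n(w)-w\rangle>0\qquad\text{for } w\in C_{n+1}\setminus N_n, \tag{4}$$

$$\langle p_{n-1}(w),h_n(w)-w\rangle>0\qquad\text{for } w\in C_n\setminus N_n,\ \text{ if } n\ge2. \tag{5}$$

To each $w_0\in C_{n+1}$ we attach a point $v\in C_n$ and an open neighbourhood $U$ of $w_0$ in $C_{n+1}$. If $w_0\in N_n$, take $U=N_n$ and any $v\in C_n$. Otherwise take $v\in W(w_0)\cap C_n$, and let $U$ be the complement in $C_{n+1}$ of the closed set

$$\{w\in C_{n+1}:\langle p_n(w),v-w\rangle\le0\}\ \cup\ \{w\in C_n:\langle p_{n-1}(w),v-w\rangle\le0\}.$$

The second part is omitted if $n=1$. By (3), applied to $n$ and $n-1$, we have $w_0\in U$.

Choose a finite subcover $(U_j)$, with points $v_j$ and a subordinate partition of unity $(\psi_j)$. Put $h_n=\sum_j\psi_jv_j$. At a point outside $N_n$, only neighbourhoods of the second kind contribute to this sum. This gives (4) and (5).

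Let $\Pi_n$ be the convex hull of all the points $v_j$ used for $h_1,\dots,h_n$. These polytopes increase, and $h_n(C_{n+1})\subset\Pi_n\subset C_n$. Consider the compact sets

$$\Sigma_n=\{w\in\Pi_{n+1}:\ w\in[h_n(w),h_{n+1}(w)]\}.$$

We claim that

$$\Sigma_n\subset N_n. \tag{6}$$

Indeed, let $w\in\Pi_{n+1}\setminus N_n$. Then $w\in C_{n+1}$ and $W(w)$ meets $C_n$, so also $w\notin N_{n+1}$. By (4) for $h_n$ and (5) for $h_{n+1}$, the functional $p_n(w)$ is positive at both $h_n(w)-w$ and $h_{n+1}(w)-w$. Hence $w\notin\Sigma_n$.

*Step 3: connected sets of arbitrary length.* Fix $m\ge2$. For $n<m$, extend $h_n|_{\Pi_{n+1}}$ to a continuous map $\tilde h_n:\Pi_m\to\Pi_n$, using Tietze's theorem and a retraction onto $\Pi_n$. Let $\tilde h_m=h_m|_{\Pi_m}$. Define a continuous map $H:\Pi_m\times[1,m]\to\Pi_m$ by

$$H(w,t)=(n+1-t)\,\tilde h_n(w)+(t-n)\,\tilde h_{n+1}(w),\qquad t\in[n,n+1].$$

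If $H(w,t)=w$ and $t\in[n,n+1]$, then $w\in\Pi_{n+1}$. There $\tilde h_n=h_n$ and $\tilde h_{n+1}=h_{n+1}$, so $w\in\Sigma_n$. If moreover $t=1$, then $w\in\Pi_1\subset C_1$. Theorem 2.1 therefore provides a connected set

$$\Gamma_m\subset\bigcup_{n=1}^{m-1}\Sigma_n\times[n,n+1]$$

that meets $C_1\times\{1\}$ and $\Pi_m\times\{m\}$.

*Step 4: the path.* By (6), $\Sigma_n$ is covered by a finite family $\mathcal B_n$ of compact convex subsets of $\Pi_{n+1}\cap N_n$. Consider the graph whose vertices are the pairs $(B,n)$ with $B\in\mathcal B_n$. Two distinct vertices are adjacent when the corresponding sets $B\times[n,n+1]$ intersect. Each vertex has finitely many neighbours.

The connected set $\Gamma_m$ is covered by the finitely many closed sets $B\times[n,n+1]$ with $n<m$. Those that meet $\Gamma_m$ thus form a connected subgraph. It contains a vertex $(B,1)$ with $B\cap C_1\ne\emptyset$, and a vertex $(B',m-1)$. Since $m$ is arbitrary and $\mathcal B_1$ is finite, some vertex $(B_0,1)$ with $B_0\cap C_1\neq\emptyset$ lies in an infinite component.

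By König's lemma there is a sequence of distinct vertices $(B_k,n_k)_{k\ge0}$, starting at $(B_0,1)$, in which consecutive terms are adjacent. As each $\mathcal B_n$ is finite, $n_k\to\infty$.

Choose $\gamma(0)\in B_0\cap C_1$ and $\gamma(k)\in B_{k-1}\cap B_k$ for $k\ge1$, and interpolate affinely. For $t\in[k,k+1]$ we have $\gamma(t)\in B_k\subset N_{n_k}$, that is,

$$\gamma(t)\in C_{n_k+1}\quad\text{and}\quad W(\gamma(t))\cap C_{n_k}=\emptyset.$$

Properties (E1)–(E3) follow. □

**Remark 3.3.** (1) Tian's theorem [19, Theorem 3] gives a fixed point of a USC map $W$ with closed convex values, in a locally convex space, when $W(w)\cap C\ne\emptyset$ for all $w$ in a non-empty compact convex set $C$. This is the case $C_n=C$, in which (E1) is impossible.

(2) Take for $C_n$ the ball of radius $n$ in $\mathbb R^d$. Then a closed convex-valued map $W:\mathbb R^d\rightrightarrows\mathbb R^d$ has a fixed point unless some path satisfies $\operatorname{dist}(0,W(\gamma(t)))\to\infty$ and $\|\gamma(t)\|\le\operatorname{dist}(0,W(\gamma(t)))+1$. No local boundedness is needed.

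## 4. Necessary and sufficient conditions for the existence of $P$-solutions

From now on, $E$ is a topological vector space whose dual separates points, and $X\subset E$ is non-empty. As in [1], we set

$$R(x)=\{z\in K(x):\ f(y,z)\le0\text{ for all }y\in K(x)\},$$

$$W(x,z)=P(z)\times R(x),\qquad S(x,z)=P(z)\times K(x).$$

The pairs $(x,z)$ that satisfy (1) are the fixed points of $W$. We use the following assumptions.

- (H1) $K$ is closed and LSC, with convex values.
- (H2) The set $\{(y,z)\in E\times E: f(y,z)\le0\}$ is closed.
- (H3) $f(y,\cdot)$ is quasiconvex for each $y\in K(X)$.
- (H4) $K$ has non-empty values and $K(X)$ lies in a compact subset of $E$.
- (H5) $f$ has the finite intersection property on each set $K(x)$.

The pair $(K,f)$ is *admissible* if all five hold. These are assumptions (b)–(f) of [1, Theorem 4.1]. There (H3) is written for $y\in X$, but the proof uses it for $y\in K(X)$, and we read it in that way.

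### 4.1. Conditions for a given problem

The next lemma is known, see [10, Proposition 2.2] and [9].

**Lemma 4.1.** *Under* (H1)–(H3), *the map $R$ is closed and has convex values. Under* (H2) *and* (H5), *$R(x)$ is non-empty whenever $K(x)$ is non-empty and compact.*

*Proof.* The set $R(x)$ is the intersection of $K(x)$ with the sets $\{z:f(y,z)\le0\}$, $y\in K(x)$. This gives the statements on convexity and non-emptiness.

Let a net $(x_i,z_i)$ in the graph of $R$ converge to $(x,z)\in X\times E$. Then $z\in K(x)$. Suppose $f(y,z)>0$ for some $y\in K(x)$. By (H2), $f>0$ on a neighbourhood $V\times V'$ of $(y,z)$. Eventually $K(x_i)$ meets $V$ and $z_i\in V'$, which contradicts $z_i\in R(x_i)$. □

**Theorem 4.2.** *Let $P$ be closed with convex values, and assume* (H1)–(H3). *Then $\mathrm{PMQEP}(f,K)\neq\emptyset$ if, and only if, there is an increasing sequence of non-empty compact convex subsets of $X\times E$ from which $W$ does not escape.*

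*Proof.* By Lemma 4.1, $W$ is closed with convex values, so Theorem 3.2 gives the "if" part. Conversely, if $w$ is a fixed point of $W$, then (E1) is impossible for $C_n=\{w\}$. □

**Remark 4.3.** A USC map $P$ with closed values is closed, and (2) prevents $W$ from escaping from the constant sequence $C_n=C$. So Theorem 4.2 contains [1, Theorem 4.1]. In both results the substance lies in the "if" part. Non-constant sequences are what will allow us to obtain an exact condition that does not involve $R$.

### 4.2. Conditions on the map $P$ alone

**Definition 4.4.** Let $Q\subset E$ be non-empty, compact and convex. The map $P$ is *recurrent on $Q$* if there is an increasing sequence $(X_n)$ of non-empty compact convex subsets of $X$ with the following property: for every path $\gamma$ in $Q$ there is $n$ such that $P(\gamma(t))\cap X_n\ne\emptyset$ for arbitrarily large $t$.

**Definition 4.5.** A path $\gamma$ in $E$ is *divergent for $P$* if its range is relatively compact and, for every compact set $A\subset X$, one has $P(\gamma(t))\cap A=\emptyset$ for all large $t$.

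**Proposition 4.6.** *Let $P$ be closed, convex-valued and recurrent on a non-empty compact convex set $Q$. Let $G:X\times Q\rightrightarrows Q$ be closed with non-empty convex values. Then there is $(x,z)\in X\times Q$ with $x\in P(z)$ and $z\in G(x,z)$. In particular, $\mathrm{PMQEP}(f,K)\ne\emptyset$ for every admissible pair with $K(X)\subset Q$.*

*Proof.* Apply Theorem 3.2 to the map $(x,z)\mapsto P(z)\times G(x,z)$ and the sets $C_n=X_n\times Q$. The value at $(x,z)$ meets $C_n$ exactly when $P(z)$ meets $X_n$. So the second component of a path satisfying (E2) would contradict recurrence, and there is a fixed point. For the last assertion take $G(x,z)=R(x)$ and use Lemma 4.1. □

We now state the main result of this section.

**Theorem 4.7.** *Let $X$ be a non-empty, closed, convex and paracompact subset of a quasi-complete locally convex space $E$. Let $P:E\rightrightarrows X$ be closed with convex values, and suppose that $P(Q)$ is a $k_\omega$-space for each compact set $Q\subset E$. The following are equivalent.*

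(i) *$P$ has no divergent path.*

(ii) *$P$ is recurrent on every non-empty compact convex subset of $E$.*

(iii) *$\mathrm{PMQEP}(f,K)\ne\emptyset$ for every admissible pair $(K,f)$.*

(iv) *$\mathrm{PQEP}(f,K)\ne\emptyset$ whenever $K$ satisfies* (H1) *and* (H4), *and $f$ is continuous, quasiconvex in its second argument and zero on the diagonal.*

(v) *For every continuous map $r:X\to E$ with relatively compact range, there is $x\in X$ with $x\in P(r(x))$.*

*Proof.* (i)⇒(ii). Let $Q$ be non-empty, compact and convex, and let $(Y_n)$ be a sequence of compact sets that makes $P(Q)$ a $k_\omega$-space. Fix $a\in X$. The sets $X_n=\overline{\mathrm{co}}(Y_n\cup\{a\})$ are compact convex subsets of $X$.

Suppose that $\gamma$ is a path in $Q$ such that $P(\gamma(t))$ eventually misses each $X_n$. Let $A\subset X$ be compact. Since $P(Q)$ is closed in $X$, the set $A\cap P(Q)$ is compact, so it lies in some $Y_n$. Thus $P(\gamma(t))$ eventually misses $A$. Hence $\gamma$ is divergent, contrary to (i).

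(ii)⇒(iii). Use Proposition 4.6 with the compact set $Q=\overline{\mathrm{co}}\,K(X)$.

(ii)⇒(iv). With the same $Q$, put $G(x,z)=\operatorname{arg\,min}_{K(x)}f(z,\cdot)$. The map $K$ is LSC and USC with non-empty compact values. By Berge's maximum theorem [3], $G$ is USC with non-empty compact values, hence closed. Its values are convex. For the pair $(x,z)$ given by Proposition 4.6, we have $z\in K(x)$ and $f(z,y)\ge f(z,z)=0$ for all $y\in K(x)$.

(iii)⇒(v) and (iv)⇒(v). Take $K(x)=\{r(x)\}$ and $f=0$.

(v)⇒(i). Suppose that $\gamma$ is divergent. Let $Q$ be the closure of its range, and take $(Y_n)$ for $P(Q)$ as above. Define

$$A_k=\bigcup_{t\ge k}P(\gamma(t))\subset P(Q),\qquad k\ge1.$$

Given $k$ and $n$, choose $T\ge k$ such that $P(\gamma(t))\cap Y_n=\emptyset$ for $t\ge T$. Then $A_k\cap Y_n=P(\gamma([k,T]))\cap Y_n$, which is closed. By the $k_\omega$ property, $A_k$ is closed in $P(Q)$, and hence in $X$. Divergence, applied to singletons, gives $\bigcap_kA_k=\emptyset$.

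Let $\tau$ be given by Lemma 2.3, and put $r=\gamma\circ\tau$. This map is continuous with range in $Q$. If $x\in P(r(x))$, then $x\in A_{\lfloor\tau(x)\rfloor}$, which is impossible. So (v) fails. □

Recall that a subset of a dual Banach space is closed for the *bounded weak\* topology* when it meets each closed ball in a weak\* closed set. By the Banach–Dieudonné theorem [18, IV.6.3], this is the topology of uniform convergence on the compact subsets of the predual. It is therefore locally convex and complete.

**Corollary 4.8.** *Let $X\subset E$ be non-empty, closed and convex, and let $P:E\rightrightarrows X$ be closed with convex values. Assume one of the following:*

(a) *$E$ is a Banach space and $X$ is locally compact, for instance $E=\mathbb R^d$;*

(b) *$E$ is a Banach space and $P$ is USC with locally compact values;*

(c) *$E$ is a dual Banach space endowed with the bounded weak\* topology.*

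*Then $\mathrm{PMQEP}(f,K)\ne\emptyset$ for every admissible pair if, and only if, no path $\gamma$ with relatively compact range satisfies $\operatorname{dist}(0,P(\gamma(t)))\to\infty$ as $t\to\infty$.*

*Proof.* The set $X$ is either metrizable, or regular and $\sigma$-compact. So it is paracompact. Let $Q\subset E$ be compact, let $B_n$ be the closed ball of radius $n$, and put $Y_n=P(Q)\cap B_n$.

Each $Y_n$ is compact. Indeed, a locally compact closed convex subset of a Banach space meets every closed ball in a compact set, as one sees by contracting it towards one of its points. In cases (a) and (c), $Y_n$ is thus a closed subset of the compact set $X\cap B_n$. In case (b), $Y_n$ is the image of $Q$ under $z\mapsto P(z)\cap B_n$, which is USC with compact values.

In all three cases, a set is closed if its intersections with the balls $B_n$ are closed, and compact sets are norm bounded. So $P(Q)$ is a $k_\omega$-space, and a path in $Q$ is divergent exactly when $\operatorname{dist}(0,P(\gamma(t)))\to\infty$. Theorem 4.7 applies. □

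**Example 4.9.** Let $E=\mathbb R^d$ with the Euclidean norm, and $X=\mathbb R^d_+$. Put $P_j(z)=\{x\in X:\sum_ix_i\ge m_j(z)\}$, where $m_1(0)=m_2(0)=0$ and

$$m_1(z)=\frac1{\|z\|},\qquad m_2(z)=\frac{|\sin(1/\|z\|)|}{\|z\|}\qquad\text{for } z\ne0.$$

Both maps are USC with non-empty closed convex values, as [1, Theorem 4.1] requires. Moreover $\operatorname{dist}(0,P_j(z))=m_j(z)/\sqrt d$.

Take $f=0$ and $K(x)=\{u/(1+\sum_ix_i)\}$ with $\|u\|=1$. This pair is admissible and has no $P_1$-solution.

In contrast, every admissible pair has a $P_2$-solution. A path with $m_2(\gamma(t))\to\infty$ would tend to $0$ and be eventually different from $0$. At arbitrarily large times it would then cross a sphere of radius $1/(k\pi)$, on which $m_2=0$. So Corollary 4.8 applies.

The function $m_2$ is unbounded on every non-degenerate segment ending at $0$. Hence, for $P_2$, condition (2) fails for each compact set $C$ whose projection on the second factor contains such a segment. The sufficient condition [1, Theorem 3.4] does not apply either, since it requires compact values. □

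### 4.3. Constraint maps without closed graph

If $P$ and $K$ are closed, then $\mathrm{Fix}(S)$ is closed. We now assume only this consequence on the graph of $K$. For the metric projection onto a compact convex subset of $\mathbb R^d$, this was done in [11], where the Minty problem is treated under proper quasimonotonicity. Part (i) below uses the finite intersection property and quasiconvexity instead.

**Theorem 4.10.** *Let $E$ be locally convex, $X$ be paracompact, and $Q\subset E$ be non-empty, compact, convex and metrizable. Let $P$ be closed, convex-valued and recurrent on $Q$. Let $K:X\rightrightarrows Q$ be LSC with non-empty closed convex values, and suppose that $\mathrm{Fix}(S)$ is closed in $X\times Q$.*

(i) *If* (H2), (H3) *and* (H5) *hold, then $\mathrm{PMQEP}(f,K)\ne\emptyset$.*

(ii) *If $\{(z,y):f(z,y)\ge0\}$ is closed, and $\max_{y\in F}f(z,y)\ge0$ for every non-empty finite set $F\subset Q$ and every $z\in\mathrm{co}\,F$, then $\mathrm{PQEP}(f,K)\ne\emptyset$.*

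*Proof.* Write $\Phi=\mathrm{Fix}(S)$, and note that $X\times Q$ is paracompact. Suppose that the problem in question has no $P$-solution. We first find a map $A:X\times Q\rightrightarrows Q$, with open graph in $X\times Q\times Q$, such that

$$A(x,z)\cap K(x)\ne\emptyset\quad\text{and}\quad z\notin\mathrm{co}\,A(x,z)\qquad\text{for all }(x,z)\in\Phi. \tag{7}$$

In case (ii), take $A(x,z)=\{u\in Q:f(z,u)<0\}$.

In case (i), each $R(x)$ is non-empty by Lemma 4.1. Let $(x_0,z_0)\in\Phi$. There is $y_0\in K(x_0)$ with $f(y_0,z_0)>0$. The set $L=\{u\in Q:f(y_0,u)\le0\}$ is compact and convex. It contains $R(x_0)$ but not $z_0$. Choose $\ell\in E^*$ and $c\in\mathbb R$ with $\ell(z_0)<c<\min_L\ell$. By (H2) and the compactness of $Q$, the set

$$V=\{y\in E:\ f(y,u)>0\text{ for all }u\in Q\text{ with }\ell(u)\le c\}$$

is open, and it contains $y_0$. Since $K$ is LSC,

$$U=\{(x,z)\in X\times Q:\ K(x)\cap V\ne\emptyset,\ \ell(z)<c\}$$

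is an open neighbourhood of $(x_0,z_0)$. If $(x,z)\in U$ and $u\in R(x)$, then $f(y,u)\le0$ for some $y\in V$. Hence $\ell(u)>c>\ell(z)$.

These neighbourhoods and the complement of $\Phi$ cover $X\times Q$. Attach the functional $0$ to the complement of $\Phi$, and form $p=\sum_i\varphi_i\ell_i$ with a subordinate locally finite partition of unity. The map

$$A(x,z)=\{u\in Q:\ \langle p(x,z),u-z\rangle>0\}$$

has open graph and convex values, and $z\notin A(x,z)$. For $(x,z)\in\Phi$ we have $R(x)\subset A(x,z)$. So (7) holds.

We now treat both cases together. Let $(x_0,z_0)\in\Phi$. By (7) and Theorem 2.2, $K$ has a continuous selection $k$ with $k(x_0)\in A(x_0,z_0)$. Then $k(x)\in A(x,z)$ on an open neighbourhood of $(x_0,z_0)$. To the complement of $\Phi$ attach an arbitrary continuous selection of $K$. Gluing these selections by a locally finite partition of unity gives a continuous map $g:X\times Q\to Q$ such that $g(x,z)\in K(x)$ everywhere, and $g(x,z)\in\mathrm{co}\,A(x,z)$ on $\Phi$.

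By Proposition 4.6 there is $(x,z)$ with $x\in P(z)$ and $z=g(x,z)$. Then $(x,z)\in\Phi$ and $z\in\mathrm{co}\,A(x,z)$, which contradicts (7). □

### 4.4. The role of local compactness

We show that the $k_\omega$ assumption cannot be removed from Theorem 4.7, and that the assumption on $X$ in Corollary 4.8(a) is the best possible.

**Theorem 4.11.** *Let $X$ be a non-empty closed convex subset of a Banach space $E$. The following are equivalent.*

(i) *$X$ is locally compact.*

(ii) *If $P:E\rightrightarrows X$ is USC with non-empty closed convex values and has no divergent path, then $\mathrm{PMQEP}(f,K)\ne\emptyset$ for every admissible pair.*

The proof uses the following lemma.

**Lemma 4.12.** *Let $B$ be a bounded, closed, convex and non-compact subset of a Banach space. There are $\eta>0$ and a continuous map $e:[1,\infty)\to B$, with $\|e(s)\|\ge\eta$ for all $s$, such that*

$$s_j\to\infty,\quad\mu_j\in[0,1],\quad(\mu_je(s_j))_j\text{ converges}\qquad\Longrightarrow\qquad\mu_j\to0. \tag{8}$$

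*Proof.* The set $B$ is bounded but not totally bounded. So there is $\delta>0$ such that $B$ is not contained in the $\delta$-neighbourhood of any finite-dimensional subspace. Choose inductively $u_n\in B$ with $\operatorname{dist}(u_n,F_{n-1})\ge\delta$, where $F_0=\{0\}$ and $F_n=\operatorname{span}\{u_1,\dots,u_n\}$.

Put $e(n+\lambda)=(1-\lambda)u_n+\lambda u_{n+1}$ for $\lambda\in[0,1]$, and let $M$ be the diameter of $B$. Then

$$\operatorname{dist}(e(n+\lambda),F_{n-1})\ge\max\{\lambda\delta,\ \delta-\lambda M\}\ge\frac{\delta^2}{\delta+M}=:\eta.$$

In particular $\|e(s)\|\ge\eta$. Suppose that $s_j\to\infty$ and $\mu_je(s_j)\to v$. Then $\eta\limsup_j\mu_j\le\operatorname{dist}(v,F_n)$ for every $n$. Since $v$ lies in the closure of $\bigcup_nF_n$, we get $\mu_j\to0$. □

*Proof of Theorem 4.11.* If (i) holds, then $X$ and its closed subsets are $k_\omega$-spaces, and (ii) follows from Theorem 4.7.

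Suppose that $X$ is not locally compact, and fix $a\in X$. Some closed ball meets $X-a$ in a non-compact set $B$. Take $e$ and $\eta$ from Lemma 4.12. For $s\ge1$ and $t\in[0,1]$, put

$$\sigma(s,t)=\frac1{\max\{t,1/s\}}\ge1,\qquad I(s,t)=a+\big[\,e(\sigma(s,t)),\ t\,e(s)\,\big].$$

The segment $I(s,t)$ lies in $X$, and its endpoints are continuous in $(s,t)$.

Since $E$ is infinite-dimensional, there are $b_1,b_2\in E$ and $\alpha,\beta\in E^*$ with $\alpha(b_1)=\beta(b_2)=1$ and $\alpha(b_2)=\beta(b_1)=0$. Let $t(z)$ be the point of $[0,1]$ nearest to $\beta(z)$. When $\alpha(z)\ne0$, let $s(z)=\max\{1,1/|\alpha(z)|\}$. Define

$$P(z)=\begin{cases}X,&\alpha(z)=0,\\ I(s(z),t(z)),&\alpha(z)\ne0.\end{cases}$$

This map is USC with non-empty closed convex values.

*The map $P$ has no divergent path.* We show that for every convergent sequence $z_j\to z$ there are, along a subsequence, points $x_j\in P(z_j)$ that converge in $X$. If $\alpha(z_j)=0$ infinitely often, take $x_j=a$. Otherwise we may assume that $\alpha(z_j)\ne0$ for all $j$, and there are two cases.

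- If $t(z)>0$, the numbers $\sigma_j=\sigma(s(z_j),t(z_j))$ are bounded. So $x_j=a+e(\sigma_j)$ has a convergent subsequence.
- If $t(z)=0$, then $x_j=a+t(z_j)e(s(z_j))$ converges to $a$.

Given a path $\gamma$ with relatively compact range, apply this to a convergent subsequence of $(\gamma(j))_j$. The points $x_j$ and their limit form a compact set that $P(\gamma(t))$ meets at arbitrarily large times.

*Some admissible pair has no $P$-solution.* Put $\rho(x)=\max\{0,\,1-\|x-a\|/\eta\}$. Then $\rho(a)=1$, and $\rho(a+e(s))=0$ for all $s$. Let $A_k$ be the closure of

$$\{x\in X:\ x\in I(s,\rho(x))\text{ for some }s\ge k\}.$$

We claim that $\bigcap_kA_k=\emptyset$. If $x$ lies in this intersection, there are $x_j\to x$, $s_j\to\infty$ and $\lambda_j\in[0,1]$ with

$$x_j-a=\lambda_j\,e(\sigma(s_j,t_j))+(1-\lambda_j)\,t_j\,e(s_j),\qquad t_j=\rho(x_j)\to t:=\rho(x).$$

We may assume that $\lambda_j\to\lambda$.

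- Suppose $t>0$. Then $\sigma(s_j,t_j)\to1/t$. The first term converges, hence so does the second, and (8) gives $\lambda=1$. Thus $x=a+e(1/t)$ and $t=\rho(x)=0$, a contradiction.
- Suppose $t=0$. Then the second term tends to $0$, so the first converges. As $\sigma(s_j,t_j)\to\infty$, (8) gives $\lambda=0$. Thus $x=a$ and $t=\rho(x)=1$, a contradiction.

This proves the claim. Take $\tau$ from Lemma 2.3, and put $r(x)=b_1/\tau(x)+\rho(x)b_2$. This map is continuous, its range is relatively compact, and $P(r(x))=I(\tau(x),\rho(x))$. A point $x\in P(r(x))$ would belong to $A_{\lfloor\tau(x)\rfloor}$, which is impossible. So the admissible pair $K(x)=\{r(x)\}$, $f=0$ has no $P$-solution. □

## 5. Applications

### 5.1. Quasi-variational inequalities

Let $T:E\rightrightarrows E^*$, and put

$$M_T=\{(y,z)\in E\times E:\ \langle y^*,z-y\rangle\le0\text{ for all }y^*\in T(y)\}.$$

A point $x\in X$ is a *$P$-solution of the Minty quasi-variational inequality* if some $z\in K(x)$ satisfies $x\in P(z)$ and $K(x)\times\{z\}\subset M_T$. The following assumptions appear in [1, Theorem 5.2], together with a condition of type (2).

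- (T1) $M_T$ is closed.
- (T2) For each $x\in X$ and each finite set $F\subset K(x)$, some $z\in K(x)$ satisfies $F\times\{z\}\subset M_T$.

**Theorem 5.1.** *Let $E$, $X$ and $P$ be as in Theorem 4.7. The Minty quasi-variational inequality has a $P$-solution for all $K$ and $T$ satisfying* (H1), (H4), (T1) *and* (T2) *if, and only if, $P$ has no divergent path.*

*Proof.* Let $f=0$ on $M_T$ and $f=1$ elsewhere. The sets $\{z:(y,z)\in M_T\}$ are convex, so $(K,f)$ is admissible. The "if" part follows from Theorem 4.7. For the converse, the choice $T\equiv\{0\}$ and $K(x)=\{r(x)\}$ gives statement (v) of that theorem. □

### 5.2. Generalized Nash games

Let $E=\prod_{\nu=1}^pE^\nu$ be a product of locally convex spaces, and let $X=\prod_\nu X^\nu$ with $\emptyset\ne X^\nu\subset E^\nu$. The superscript $-\nu$ denotes the components other than the $\nu$-th. Player $\nu$ has a cost function $\theta_\nu:E\to\mathbb R$ and a constraint map $K_\nu:X^{-\nu}\rightrightarrows E^\nu$. Following [1], $x\in X$ is a *$P$-equilibrium* if there is $z\in E$ such that $x\in P(z)$ and each $z^\nu$ minimizes $\theta_\nu(\cdot,z^{-\nu})$ over $K_\nu(x^{-\nu})$.

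**Theorem 5.2.** *For each $\nu$, let $\theta_\nu$ be continuous, and quasiconvex in the variable of player $\nu$. Let $K_\nu$ be closed and LSC, with non-empty convex values contained in a compact convex set $Q^\nu$. If $P$ is closed, convex-valued and recurrent on $Q=\prod_\nu Q^\nu$, then the game has a $P$-equilibrium.*

*Proof.* By Berge's theorem and quasiconvexity, the map

$$G(x,z)=\prod_{\nu=1}^p\ \operatorname*{arg\,min}_{K_\nu(x^{-\nu})}\theta_\nu(\cdot,z^{-\nu})$$

from $X\times Q$ to $Q$ is closed with non-empty convex values. Apply Proposition 4.6. □

In the setting of Theorem 4.7, the recurrence assumption in Theorems 4.10 and 5.2 holds as soon as $P$ has no divergent path.
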